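# Quasiseparable Matrices Without Linear-Size Generators: Missing Entries, Rounding and Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

A strictly triangular $n\times n$ matrix is quasiseparable of order at most $s$ when all its off-diagonal blocks have rank at most $s$. Two representations of such matrices are given in [Pernet, ISSAC'16]: a binary tree of factorizations, with about $ns\log_2\frac ns$ coefficients, and the Bruhat generator, with at most $2ns$. The latter is built from entries that are all known, are exact, and lie in a field. We show that the logarithm can become necessary when any one of these assumptions is dropped.

For partial matrices over an infinite field, whose blocks can each be completed to rank at most $s$, the optimal worst-case size is $ns\log_2\frac ns+O(ns)$. For $s\ge2$, the same size is required of division-free representations of an explicit matrix over a suitable integral domain. In both cases the tree is optimal, including its leading constant. For $s\ge 6$, it is also optimal up to a constant factor for matrix-vector products over the $(\max,+)$ semiring. Lastly, for $s\ge6$, precision $p\ge2\log_2n$ and an exponent bound between $3p$ and $2^p$, floating point matrices whose blocks are roundings of matrices of rank at most $s$ require $\Theta(pns\log\frac ns)$ bits.

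## 1 Introduction

A matrix with off-diagonal blocks of low rank can be compressed by factoring some of these blocks independently. Since the blocks overlap, one can hope to do better by sharing their factors. This is what makes the quasiseparable matrices of Eidelman and Gohberg [5] representable in linear space. The two triangular parts of such a matrix are stored separately, so we consider only the lower one.

**Definition 1.** The *off-diagonal blocks* of a strictly lower triangular $n\times n$ matrix $M$ are
$$H_k(M)=M_{k+1..n,\,1..k},\qquad 1\le k<n.$$
The *order* of $M$ is the largest of their ranks. Over a commutative ring or semiring, the rank of a matrix is the least $r$ such that it is the product of a matrix with $r$ columns by a matrix with $r$ rows.

Pernet [9] proposed two structured representations, or generators, for matrices of order $s$. The first is a binary tree of independent factorizations, of size $O(ns\log\frac ns)$. The second, the Bruhat generator, is derived from the rank profile matrix and has at most $2ns$ coefficients. Both were developed further in [11, 10]. For a fully specified matrix over a field, $2ns$ is optimal to leading order [10, Proposition 2.7].

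The tree only needs some factorization of each block. It therefore applies to incomplete matrices, to approximate ranks and to arbitrary coefficient rings. It is natural to ask whether the improvement to linear size extends as far, possibly with another generator. The following was known.

* **Missing entries.** Epperly, Govindarajan and Chandrasekaran [6] proved that, when only a corner block is missing, one completion minimizes the ranks of all the overlapping blocks simultaneously. They ask how large the class of problems with this property is. See [14] for earlier work on minimal rank completions.
* **Inexact entries.** Floating point arithmetic is explicitly set aside in [9].
* **Rings.** Dumas, Pernet and Sultan [4, §2.2] showed that the rank profile matrix exists over principal ideal domains, but not over every commutative ring. This obstructs one construction and gives no bound on the size of others.

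The contribution of this paper is a negative answer in all three directions, with matching upper and lower bounds. They are summarized in Table 1, where $\lambda=\log_2\frac ns$.

| Setting | Assumptions | Lower bound | Upper bound |
|---|---|---|---|
| Missing entries (Theorem 1) | infinite field, worst pattern | $ns(\lambda-2)$ field elements | $ns(\lambda+2)$ |
| Floating point (Theorem 3) | $s\ge6$, precision $p\ge2\log_2n$, exponent bound in $[3p,2^p]$ | $\Omega(pns\lambda)$ bits | $O(pns\lambda)$ |
| Rings (Theorem 4) | $s\ge2$, no division, a domain depending on $n,s$ | $ns(\lambda-4)$ ring elements | $ns(\lambda+2)$ |
| $(\max,+)$ (Theorem 5) | $s\ge6$, linear circuits | $ns\lambda/28$ additions | $ns(\lambda+2)$ |

*Table 1: Worst-case bounds for one triangular part.*

The order grows by the same factor. Completing all blocks consistently can require order $\frac s2(\lambda-2)$, and $s(\lambda+2)$ always suffices. For off-diagonal blocks over an infinite field, this determines the worst failure of the property of [6], asymptotically within a factor of two. Likewise, for $s\ge6$, a real matrix may have blocks of rank $s$ to any prescribed entrywise relative accuracy, while its signs alone force order $\Omega(s\lambda)$ (Theorem 2).

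If only the blocks used by the tree were constrained, the logarithm would be necessary for a trivial reason. Here all $n-1$ overlapping blocks are constrained, and we know of no earlier superlinear lower bound under this hypothesis.

Section 2 recalls the two generators and describes two patterns of entries that look sparse from every off-diagonal block. Section 3 applies them to partial matrices. Section 4 transfers the result to fully specified real matrices, using a mask of rank four. Section 5 treats rings, by a different argument, and then the $(\max,+)$ semiring.

Throughout, $n\ge2s$ and $\lambda=\log_2\frac ns\ge1$. Sub-matrices keep the row and column indices of the matrix they are taken from.

## 2 Preliminaries

### 2.1 The two generators

We first state the tree construction of [9, §4.1] in a form that covers all our settings. The matrices $B_k$ below need not agree where they overlap.

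**Lemma 1.** *For $1\le k<n$, let $B_k$ be a matrix of rank at most $s$ over a commutative semiring, with rows $k+1..n$ and columns $1..k$. There is a strictly lower triangular matrix $B$ such that:*

1. *each entry $B_{ij}$ with $i>j$ equals $(B_k)_{ij}$ for some $j\le k<i$;*
2. *$B$ has order at most $s(\lambda+2)$;*
3. *the entries of $B$ are fixed polynomials of degree at most two in at most $ns(\lambda+2)$ stored coefficients, and $B$ can be applied to a vector with one multiplication per coefficient.*

*Proof.* Halve the interval $1..n$ recursively, for $\lceil\lambda\rceil$ levels. When $a..b$ is split into $a..k$ and $k+1..b$, copy the sub-matrix with rows $k+1..b$ and columns $a..k$ from $B_k$. Store it in factored form, with $s(b-a+1)$ coefficients. Each level uses at most $ns$ coefficients.

The final intervals have length at most $s$. For $i>j$ in a common final interval, store $B_{ij}=(B_j)_{ij}$ directly. This adds at most $ns/2$ coefficients.

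At each level, at most one interval contains both $k$ and $k+1$. Hence $H_k(B)$ is a sum of at most $\lceil\lambda\rceil+1$ matrices of rank at most $s$. ∎

Reversing the order of the rows turns our matrices into the left triangular matrices of [9]. The Bruhat generator [9, §4.2] then reads as follows. Let $M$ have order at most $d$ over a field. There is a set $\Pi$ of pairs $(a,b)$ with $a>b$, whose first components are distinct and whose second components are distinct, such that:

* for each $k$, at most $d$ pairs satisfy $b\le k<a$;
* $M$ is the strictly lower part of $\sum_{(a,b)\in\Pi}u_{ab}v_{ab}^T$, where $u_{ab}$ is supported on $b+1..a$ and $v_{ab}$ on $b..a-1$.

**Lemma 2.** *Let $K$ be a field and $d\ge1$. The matrices of order at most $d$ are covered by the images of at most $4^{dn}$ quadratic maps defined on $K^{2dn}$.*

*Proof.* For a fixed $\Pi$, the vectors have $2\sum(a-b)\le2dn$ coefficients. To specify $\Pi$, scan the indices from $1$ to $n$. At each index, say which of the at most $d$ open pairs ends there, if any, and whether a new pair starts. This gives at most $(2d+2)^n\le4^{dn}$ possibilities. ∎

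We will also use Warren's bound [13], in the form that allows zeros (see [1]).

**Lemma 3** ([13, 1]). *If $m\ge N$, then $m$ real polynomials of degree at most two in $N$ variables take at most $(16em/N)^N$ sign vectors in $\{-,0,+\}^m$.*

### 2.2 Acyclic patterns

Given $t$ and $q$ with $qt\le n$, we group the first $qt$ indices into $q$ consecutive groups of size $t$, numbered from $0$ to $q-1$. The *tile* $(I,J)$ is the $t\times t$ sub-matrix on row group $I$ and column group $J$.

If $k\le qt$ lies in group $\kappa$, then $H_k$ meets only tiles with $J\le\kappa\le I$. In our constructions the rows beyond $qt$ are zero or unspecified. It will therefore suffice to bound, for each $\kappa$, the rank of an array of tiles indexed by $J\le\kappa\le I$.

**Definition 2.** Let $E$ be a set of pairs $(I,J)$ with $0\le J<I<q$. The bipartite graph $\Gamma_\kappa$ has a row vertex for each $I\ge\kappa$ and a column vertex for each $J\le\kappa$, joined when $(I,J)\in E$. The set $E$ is *acyclic* if every $\Gamma_\kappa$ is a forest.

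Our first pattern consists of exponentially spaced diagonals. Such patterns are familiar from the extremal theory of 0–1 matrices [12].

**Lemma 4.** *The set $E_1$ of pairs $I>J$ such that $I-J+1$ is a power of two is acyclic, and $|E_1|\ge(q+1)(\log_2(q+1)-2)$.*

*Proof.* Give the vertices of $\Gamma_\kappa$ the positive weights $I-\kappa+\frac12$ and $\kappa-J+\frac12$. The weights at the ends of an edge add up to a power of two. Since $(z,2z]$ contains exactly one power of two, a vertex of weight $z$ has at most one neighbour of weight at most $z$. A heaviest vertex of a cycle would have two.

Let $c=\lfloor\log_2q\rfloor$ and $\theta=c+1-\log_2(q+1)\in[0,1]$. Then
$$|E_1|=\sum_{a=1}^c(q+1-2^a)\ge(q+1)\bigl(\log_2(q+1)+\theta-1-2^\theta\bigr),$$
and $2^\theta\le1+\theta$. ∎

The second pattern is smaller but has more arithmetic structure. Let $\ell(I,J)$ be the position of the highest bit in which $I$ and $J$ differ, with $\ell(I,I)=-1$.

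**Lemma 5.** *Let $q=2^L$, and let $E_2$ be the set of pairs $I>J$ that differ in exactly one bit.*

1. *If $J\le\kappa\le I$ and $J<I$, then one of $\ell(I,\kappa)$, $\ell(\kappa,J)$ equals $\ell(I,J)$ and the other is smaller.*
2. *The set $E_2$ is acyclic, and $|E_2|=Lq/2$.*

*Proof.* The integer $\kappa$ shares with $I$ and $J$ all bits above position $\ell(I,J)$. At that position it agrees with exactly one of them. This proves the first claim.

Give the vertices of $\Gamma_\kappa$ the weights $\ell(I,\kappa)$ and $\ell(\kappa,J)$. The heavier end of an edge determines the other end, since its weight is the position of the bit to flip. As before, there is no cycle. Finally, $E_2$ is the edge set of the $L$-dimensional hypercube. ∎

## 3 Matrices with missing entries

Let $\mathcal P$ be a set of positions below the diagonal. A *partial matrix* with pattern $\mathcal P$ is an element of $K^{\mathcal P}$.

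**Definition 3.** A partial matrix has *local order* at most $s$ if each off-diagonal block, taken alone, has a completion of rank at most $s$. A *generator of size $N$* for a subset of $K^{\mathcal P}$ is a finite family of rational maps from $K^N$ to $K^{\mathcal P}$ whose images cover this subset.

The choice of a map in the family accounts for permutations, pivot positions and any other indices. These are not counted in the size.

**Theorem 1.** *Let $K$ be an infinite field.*

1. *For every pattern, the partial matrices of local order at most $s$ have a generator of size at most $ns(\lambda+2)$. Each of them has a completion of order at most $s(\lambda+2)$.*
2. *For some pattern, every generator for these matrices has size at least $ns(\lambda-2)$. One of them has no completion of order less than $\frac s2(\lambda-2)$.*

*Proof.* For the first part, apply Lemma 1 to the completions of the blocks.

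For the second part we may assume $\lambda>2$. Take $t=s$ and $q=\lfloor n/s\rfloor$, and let $\mathcal P$ be the union of the tiles in $E_1$. As $q+1>n/s$, Lemma 4 gives
$$m:=|\mathcal P|=s^2|E_1|\ge ns(\lambda-2).$$

Fill these tiles with arbitrary invertible matrices $X_{IJ}$. We claim that the local order is at most $s$. Fix $\kappa$ and choose a root in each tree of $\Gamma_\kappa$. We attach invertible $s\times s$ matrices $F_I$ to the row vertices and $F'_J$ to the column vertices. The roots receive the identity. Every other vertex receives the matrix determined by
$$F_IF'_J=X_{IJ}$$
on the edge to its parent. The array $(F_IF'_J)_{J\le\kappa\le I}$ has rank $s$ and agrees with all the specified tiles, which proves the claim.

Suppose that a generator has size $N<m$. The $m$ components of each of its maps are algebraically dependent, so some non-zero polynomial vanishes on the image of that map. Multiply these finitely many polynomials together and by $\prod\det X_{IJ}$. Since $K$ is infinite, the product is non-zero at some point of $K^{\mathcal P}$. This point has local order at most $s$ and is not covered, a contradiction.

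Lastly, if all these partial matrices have completions of order at most $d$, then Lemma 2 provides a generator of size $2dn$. Hence $2dn\ge m$. ∎

**Corollary 1.** *Let $K$ be finite, with $(|K|,s)\ne(2,1)$. The first part of Theorem 1 still holds. For some pattern, any encoding of the partial matrices of local order at most $s$ needs $\frac12ns(\lambda-2)$ elements of $K$, and one of these matrices has no completion of order less than $\frac s8(\lambda-2)$.*

*Proof.* We have $|\mathrm{GL}_s(K)|\ge|K|^{s^2/2}$. For $s=1$ this is $|K|-1\ge\sqrt{|K|}$, and for $s\ge2$ it follows from $|\mathrm{GL}_s(K)|\ge|K|^{s^2}/4$. The construction above thus gives at least $|K|^{m/2}$ partial matrices. By Lemma 2, there are at most $|K|^{4dn}$ matrices of order at most $d$. ∎

## 4 Matrices with inexact entries

We now specify every entry, but require the ranks to be small only up to an entrywise relative error. In this section $s\ge6$. We set $t=\lfloor(s-4)/2\rfloor$ and let $q=2^L$ be the largest power of two with $qt\le n$. Then $s/7\le t\le s/2$, $qt>n/2$ and $L\ge\lambda$. The number of entries in the tiles of $E_2$ is therefore
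$$m=t^2Lq/2\ge ns\lambda/28.\tag{1}$$

### 4.1 A mask of rank four

A very large entry tolerates a large absolute error, and so behaves like a missing one. We thus look for a matrix of small rank that vanishes on the pattern and nowhere else below the diagonal.

Such a matrix exists because the hypercube is a unit distance graph in the plane [7]. Göös, Harms, Imbach and Sokolov [8, §2] use this fact, together with the addition of a large multiple of a low rank matrix, to bound sign-ranks. We need a version with small integer entries. Let $I^*$ be the integer obtained by reversing the $L$ bits of $I$.

**Lemma 6.** *The $q\times q$ integer matrix*
$$Z_{IJ}=(I-J)(I^*-J^*)-2^{L-1}$$
*has rank at most four, and $|Z_{IJ}|<q^2$. Moreover, $Z_{IJ}=0$ if and only if $I$ and $J$ differ in exactly one bit.*

*Proof.* The expansion $Z_{IJ}=(II^*-2^{L-1})+JJ^*-IJ^*-I^*J$ bounds the rank. Also $|Z_{IJ}|\le(q-1)^2+q/2<q^2$, and the diagonal entries are non-zero.

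For $I\ne J$, let $a\le b$ be the lowest and highest positions where they differ. The $2$-adic valuation of $(I-J)(I^*-J^*)$ is $a+(L-1-b)$, so $Z_{IJ}=0$ forces $a=b$. Conversely, if $a=b$, the two factors are $\pm2^a$ and $\pm2^{L-1-a}$, with the same sign. ∎

Let $\gamma>0$, and let $X=(X_{IJ})_{(I,J)\in E_2}$ be a family of real tiles with entries in $[-2,2]$. We define a strictly lower triangular matrix $A(X,\gamma)$ as follows. On the tiles of $E_2$ it equals $X$. Every other entry below the diagonal that lies in a tile $(I,J)$ equals $\gamma Z_{IJ}$. The rows beyond $qt$ are zero.

We say that $B$ is *within relative error $\varepsilon$* of $A$ if $|A_{ij}-B_{ij}|\le\varepsilon|A_{ij}|$ for all $i,j$.

**Lemma 7.** *For every $k$, some matrix of rank at most $s$ is within relative error $4n/\gamma$ of $H_k(A(X,\gamma))$.*

*Proof.* Fix $\kappa$. Starting from zero at the roots of the forest $\Gamma_\kappa$, attach $t\times t$ matrices to its vertices so that $F_I+F'_J=X_{IJ}$ on every edge. The forest has $q+1$ vertices, so the entries of these matrices are at most $2q$ in absolute value. For $J\le\kappa\le I$, set
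$$B_{IJ}=\gamma Z_{IJ}\mathbf 1+F_I+F'_J,$$
where $\mathbf 1$ is the all-ones tile. This array has rank at most $4+2t\le s$. It is exact on the tiles of $E_2$. On the other tiles, the error is at most $4q\le4n$, and the entries being approximated are at least $\gamma$ in absolute value. ∎

### 4.2 The order of an approximation

**Theorem 2.** *Let $s\ge6$ and $0<\varepsilon<1$. Consider the strictly lower triangular real matrices $A$ such that, for each $k$, some matrix of rank at most $s$ is within relative error $\varepsilon$ of $H_k(A)$.*

1. *For every such $A$, some matrix of order at most $s(\lambda+2)$ is within relative error $\varepsilon$ of $A$.*
2. *There is such an $A$, with integer entries bounded by $5n^3/\varepsilon$, for which every real matrix with the same signs has order greater than $s\lambda/560$.*

In particular, the second bound applies to every approximation of $A$ with relative error less than one.

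*Proof.* The first part is Lemma 1.

For the second, take $\gamma=\lceil4n/\varepsilon\rceil$ and let $X$ range over the $2^m$ families with entries $\pm1$. By Lemmas 6 and 7, all the matrices $A(X,\gamma)$ satisfy the hypothesis and the bound on the entries.

Let $d=\lfloor m/(20n)\rfloor$. By (1), it suffices to find an $X$ whose signs are not matched by any matrix of order at most $d$. This is clear if $d=0$. Otherwise put $N=2dn$ and $x=m/N\ge10$. By Lemmas 2 and 3, the matrices of order at most $d$ take at most
$$2^N(16ex)^N=(32ex)^N$$
sign vectors on the $m$ positions of the pattern. For $x\ge10$ we have $32ex<2^x$, so this number is less than $2^m$. ∎

### 4.3 Floating point storage

We now count bits, so that the lower bound holds for any encoding whatsoever. Let
$$\mathbb F=\{\mu2^\nu:\ \mu,\nu\in\mathbb Z,\ |\mu|<2^p,\ |\nu|\le\nu_{\max}\}.$$
A real matrix is *rounded* by replacing each entry with a nearest element of $\mathbb F$, using a fixed rule for ties.

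Let $\mathcal A$ be the set of strictly lower triangular matrices over $\mathbb F$ in which every off-diagonal block is the rounding of a real matrix of rank at most $s$. Let $\mathcal B\subseteq\mathcal A$ be the set of roundings of real matrices of order at most $s$.

**Theorem 3.** *If $s\ge6$, $p\ge2\log_2n$ and $3p\le\nu_{\max}\le2^p$, then*
$$\log_2|\mathcal A|=\Theta(pns\lambda)\qquad\text{and}\qquad\log_2|\mathcal B|=O(pns).$$

*Proof.* For the lower bound, take $\gamma=2^{2p+3}$ and let the entries of $X$ range over the $2^{p-1}$ elements of $\mathbb F\cap[1,2)$. Since $|Z_{IJ}|<n^2\le2^p$, the matrix $A(X,\gamma)$ has its entries in $\mathbb F$.

A non-zero $a\in\mathbb F$ is at distance at least $2^{-p}|a|$ from every other element of $\mathbb F$, and $4n/\gamma<2^{-p-1}$. The approximations of Lemma 7 therefore round to the blocks of $A(X,\gamma)$. Thus $|\mathcal A|\ge2^{(p-1)m}$, and (1) gives the lower bound.

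For the upper bounds, consider a matrix of size at most $n\times n$ whose entries are polynomials of degree at most two in $N$ real variables. Its rounding is determined by comparing each entry with the midpoints of consecutive elements of $\mathbb F$. By Lemma 3, it has at most $(16en^2|\mathbb F|)^N$ roundings. (If there are fewer than $N$ comparisons, this is trivial.) This number is $2^{O(pN)}$, because $n^2\le2^p$ and $|\mathbb F|\le2^{2p+3}$.

By Lemma 1, every element of $\mathcal A$ is a rounding of a value of one fixed such matrix, with $N\le ns(\lambda+2)$. By Lemma 2, the set $\mathcal B$ is covered by $4^{sn}$ such matrices, with $N=2sn$. ∎

## 5 Matrices over rings and semirings

The previous bounds come from counting free entries. This cannot work over an integral domain, where a matrix of order $s$ has a Bruhat generator over the field of fractions. We will instead bound the number of generators of any subalgebra that contains the entries of one particular matrix.

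### 5.1 An explicit matrix

Let $K$ be any field and $s\ge2$. Take row vectors $a_2,\dots,a_n$ and column vectors $b_1,\dots,b_{n-1}$ of length $s$, and $s\times s$ matrices $G_1,\dots,G_{n-1}$. All their entries are independent indeterminates over $K$. Set
$$u_i^k=a_iG_k\quad(k<i),\qquad v_j^k=G_k^{-1}b_j\quad(j\le k).$$
Let $R$ be the $K$-algebra generated by the coordinates $u^k_{i,\alpha}$ and $v^k_{j,\alpha}$ of these vectors. It is a subring of a field, hence a domain. Define the strictly lower triangular matrix $M$ by
$$M_{ij}=a_ib_j\qquad(i>j).$$
Since $M_{ij}=u_i^kv_j^k$ whenever $j\le k<i$, this matrix has its entries in $R$ and has order at most $s$ over $R$.

**Theorem 4.** *Let $s\ge2$. If $g_1,\dots,g_N\in R$ and all entries of $M$ lie in $K[g_1,\dots,g_N]$, then $N\ge ns(\lambda-4)$.*

This covers every representation that stores elements of $R$ and recovers the entries without division. It also bounds the number of constants in any division-free circuit over $R$ computing $x\mapsto Mx$. By Lemma 1, $ns(\lambda+2)$ elements suffice for every matrix of order $s$ over every commutative ring.

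Theorem 4 follows at once from Lemmas 9 and 10 below.

### 5.2 Reduction to a covering problem

The algebra $R$ is graded by the total degree in the $a_i$ and $b_j$. Its part of degree zero is $K$, and its generators have degree one. We first determine their quadratic relations. For this purpose we also regard $u^k_{i,\alpha}$ and $v^k_{j,\alpha}$ as formal symbols, which can be evaluated in $R$.

Let $T$ be the space of strictly lower triangular matrices over $K$. For $c\in T$, write $\langle c,M\rangle=\sum c_{ij}M_{ij}$.

**Lemma 8.** *Let $Q$ be a quadratic form over $K$ in the symbols that evaluates to $\langle c,M\rangle$. Then*
$$Q=\sum_k\ \sum_{j\le k<i}c^k_{ij}\,u_i^kv_j^k,$$
*where $c^k$ is a matrix over $K$ supported on rows $k+1..n$ and columns $1..k$, and $\sum_kc^k=c$.*

*Proof.* Write $Q=Q_{uu}+Q_{uv}+Q_{vv}$ according to the types of the symbols. Comparing degrees in the $a_i$ and in the $b_j$ shows that $Q_{uu}$ and $Q_{vv}$ evaluate to zero.

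The $u^k_{i,\alpha}$ are distinct entries of the product of the matrix with rows $a_i$ by the matrix $[G_1\,|\cdots|\,G_{n-1}]$. As $s\ge2$, this product specializes to any matrix with at most two non-zero entries. So $Q_{uu}$ vanishes on all vectors with at most two non-zero coordinates, and $Q_{uu}=0$. The entries of the $G_k^{-1}$ are also algebraically independent, and the same argument gives $Q_{vv}=0$.

Now write $Q_{uv}=\sum u_i^k\,\Phi_{ij}^{kk'}\,v_j^{k'}$, summed over all $i,j$, all $k<i$ and all $k'\ge j$, with $\Phi_{ij}^{kk'}\in K^{s\times s}$. Extracting the terms in $a_i$ and $b_j$ gives
$$\sum_{k,k'}G_k\Phi_{ij}^{kk'}G_{k'}^{-1}=c_{ij}\,\mathrm{Id}_s.$$
Replace each $G_k$ by $\tau_kG_k$, where the $\tau_k$ are new indeterminates. The monomials $\tau_k/\tau_{k'}$ with $k\ne k'$ are distinct and different from $1$. Hence $\Phi_{ij}^{kk'}=0$ for $k\neq k'$.

The remaining terms depend on disjoint sets of indeterminates and have a constant sum, so each of them is constant. Setting $G_k=\mathrm{Id}_s$ identifies this constant: $G_k\Phi_{ij}^{kk}G_k^{-1}=\Phi_{ij}^{kk}$. A matrix over $K$ that commutes with a generic matrix is scalar. Thus $\Phi_{ij}^{kk}=c^k_{ij}\,\mathrm{Id}_s$, and $\sum_kc^k_{ij}=c_{ij}$. ∎

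For subspaces $X,Y$ of $K^n$, let $X\otimes Y$ be the space of matrices whose columns lie in $X$ and whose rows lie in $Y$.

**Definition 4.** A *covering* is a decomposition
$$T=W+\sum_{k=1}^{n-1}X_k\otimes Y_k,$$
where $W$ is a subspace of $T$, the vectors of $X_k$ are supported on $k+1..n$, and those of $Y_k$ on $1..k$. Its *cost* is $\dim W+s\sum_k(\dim X_k+\dim Y_k)$.

**Lemma 9.** *Under the hypothesis of Theorem 4, there is a covering of cost at most $N$.*

*Proof.* The algebra $K[g_1,\dots,g_N]$ is unchanged if we subtract constants from the $g_i$ or apply an invertible $K$-linear transformation to them. We may therefore assume that:

* no $g_i$ has a component of degree zero;
* the components of degree one $f_1,\dots,f_r$ of $g_1,\dots,g_r$ are linearly independent;
* $g_{r+1},\dots,g_N$ have no component of degree one.

Let $c\in T$ and express $\langle c,M\rangle$ as a polynomial in the $g_i$. Since $\langle c,M\rangle$ is homogeneous of degree two, this polynomial has no constant term and no linear term in $g_1,\dots,g_r$. Taking components of degree two, we see that $\langle c,M\rangle$ is a linear combination of the products $f_if_j$ and of the components of degree two of $g_{r+1},\dots,g_N$. The subspace
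$$T_0=\{c\in T:\ \langle c,M\rangle\in\operatorname{span}(f_if_j)\}$$
thus has codimension at most $N-r$. Let $W$ be a complement of $T_0$.

Write the $f_i$ as linear forms in the symbols, and let $\Lambda$ be their span. Define
$$X_k=\Bigl\{x:\ \sum_{i>k}x_iu^k_{i,\alpha}\in\Lambda\ \text{ for all }\alpha\Bigr\},\qquad
Y_k=\Bigl\{y:\ \sum_{j\le k}y_jv^k_{j,\alpha}\in\Lambda\ \text{ for all }\alpha\Bigr\},$$
with the supports required by Definition 4. The space $\Lambda$ contains $s$ copies of each $X_k$ and of each $Y_k$, on pairwise disjoint sets of symbols. Hence $s\sum_k(\dim X_k+\dim Y_k)\le r$.

Let $c\in T_0$. Some quadratic form $Q$ in $f_1,\dots,f_r$ evaluates to $\langle c,M\rangle$. All its partial derivatives with respect to the symbols lie in $\Lambda$. By Lemma 8, these derivatives are
$$\frac{\partial Q}{\partial v^k_{j,\alpha}}=\sum_ic^k_{ij}u^k_{i,\alpha},\qquad
\frac{\partial Q}{\partial u^k_{i,\alpha}}=\sum_jc^k_{ij}v^k_{j,\alpha}.$$
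Therefore $c^k\in X_k\otimes Y_k$, and $c=\sum_kc^k$ lies in $\sum_kX_k\otimes Y_k$. ∎

### 5.3 The cost of a covering

When $W=0$ and the other spaces are spanned by coordinate vectors, a covering connects every pair of points on a line through an intermediate point. This is a classical problem on range queries, of complexity $\Theta(n\log n)$ [15, 3]. We need a bound for arbitrary subspaces, with a sharp constant. We obtain it by counting dimensions in intervals of every length and taking a weighted sum.

**Lemma 10.** *For $s\ge2$, every covering has cost at least $ns(\lambda-4)$.*

*Proof.* We may assume $\lambda>4$. Put $h=\dim W$, $x_k=\dim X_k$ and $y_k=\dim Y_k$.

Fix $2\le w\le n$. Sort the $n-w+1$ intervals of length $w$ in $1..n$ into $w$ classes, by their first index modulo $w$. The intervals of one class are disjoint. For a given class, project $T$ onto the entries whose two indices lie in a common interval of the class.

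The image of $W$ has dimension at most $h$. The image of $X_k\otimes Y_k$ is zero unless an interval of the class contains both $k$ and $k+1$. If that interval has $\alpha$ indices greater than $k$ and $\beta$ indices at most $k$, the image has dimension at most $\min(x_k,\alpha)\min(y_k,\beta)$. Summing over the classes gives
$$(n-w+1)\frac{w(w-1)}2\ \le\ wh+\sum_k\sum_{\substack{\alpha+\beta=w\\ \alpha,\beta\ge1}}\min(x_k,\alpha)\min(y_k,\beta).\tag{2}$$
We multiply (2) by
$$\rho_w=\frac2{(w-1)w(w+1)}=\frac1{w-1}-\frac2w+\frac1{w+1}$$
and sum over $4s-1\le w\le n$.

The left-hand side becomes
$$\sum_{w=4s-1}^n\Bigl(\frac{n+2}{w+1}-1\Bigr)\ \ge\ n\ln\frac n{4s}-n.$$
The coefficient of $h$ is at most
$$\sum_{w\ge4s-1}\frac2{(w-1)(w+1)}=\frac1{4s-2}+\frac1{4s-1}\le\frac2{3s}\le\frac{\ln2}s.$$

For the last term, telescoping twice gives $\sum_{\alpha\ge i}\sum_{\beta\ge j}\rho_{\alpha+\beta}=1/(i+j-1)$. Moreover, $\min(x,\alpha)$ counts the integers $i\in1..x$ with $i\le\alpha$. Hence, for $x,y\ge1$,
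$$\sum_{\alpha,\beta\ge1}\rho_{\alpha+\beta}\min(x,\alpha)\min(y,\beta)
=\sum_{i=1}^x\sum_{j=1}^y\frac1{i+j-1}
\le\int_0^x\!\!\int_0^y\frac{d\eta\,d\xi}{\xi+\eta}.$$
The inequality holds because the integrand is convex and takes the value $1/(i+j-1)$ at the centre of $[i-1,i]\times[j-1,j]$. The integral equals
$$(x+y)\ln(x+y)-x\ln x-y\ln y\ \le\ (x+y)\ln2.$$
If $x=0$ or $y=0$, the sum is zero and the same bound holds.

Combining the three estimates,
$$n\ln\frac n{4s}-n\ \le\ \frac{\ln2}s\Bigl(h+s\sum_k(x_k+y_k)\Bigr).$$
The cost is therefore at least $ns(\lambda-2-1/\ln2)\ge ns(\lambda-4)$. ∎

**Remark 1.** Over the domain $R$, one can escape the bound by storing fractions. However, the proof only involves components of degree at most two. Theorem 4 thus also holds in the quotient of $R$ by the ideal of elements of degree at least three. This quotient is a finite-dimensional local algebra, and a finite ring when $K$ is finite. Its non-units are nilpotent, and the inverse of each unit is a polynomial in that unit. Over this ring the bound remains valid when division by units is allowed.

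### 5.4 The $(\max,+)$ semiring

In the semiring $\mathbb R\cup\{-\infty\}$, the sum is the maximum, the product is ordinary addition, and the zero is $-\infty$. A *linear circuit* has two kinds of gates: maxima, and additions of a real constant. Here the order of magnitude of the entries plays the role of the mask of Section 4.

**Theorem 5.** *Let $s\ge6$. Every $(\max,+)$ matrix of order at most $s$ can be applied to a vector by a linear circuit with at most $ns(\lambda+2)$ additions. Some such matrix requires at least $ns\lambda/28$ additions.*

*Proof.* The upper bound is Lemma 1. For the lower bound, take $t$, $q$ and $m$ as in Section 4, and let $X$ be a family of tiles indexed by $E_2$, with entries in $[0,1]$. For $I>J$ and $\ell=\ell(I,J)$, define entry $(\alpha,\beta)$ of the tile $(I,J)$ of a matrix $A$ to be
$$q\ell+\begin{cases}X_{IJ}(\alpha,\beta)&\text{if }(I,J)\in E_2,\\ |I-J-2^\ell|&\text{otherwise.}\end{cases}$$
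All other entries are $-\infty$. Note that $(I,J)\in E_2$ exactly when $I-J=2^\ell$.

Fix $\kappa$. For $J<\kappa$, let $J^+=J+2^{\ell(\kappa,J)}$, and for $I>\kappa$, let $I^-=I-2^{\ell(I,\kappa)}$. The pairs $(J^+,J)$ and $(I,I^-)$ belong to $E_2$. For $J\le\kappa\le I$, set
$$\begin{aligned}
C_{IJ}(\alpha,\beta)&=q\,\ell(\kappa,J)+\max\{I-J^+,\ J^+-I,\ X_{J^+J}(\alpha,\beta)\},\\
C'_{IJ}(\alpha,\beta)&=q\,\ell(I,\kappa)+\max\{I^--J,\ J-I^-,\ X_{II^-}(\alpha,\beta)\},
\end{aligned}$$
with the convention that $C_{I\kappa}$ and $C'_{\kappa J}$ are $-\infty$.

In $C$, the first two terms of the maximum have rank one. The third has at most $t$ distinct rows. Hence $C$ has rank at most $t+2$, and by symmetry so does $C'$.

Let $J<I$. By Lemma 5, the values $\ell(\kappa,J)$ and $\ell(I,\kappa)$ are distinct and the larger is $\ell(I,J)$. If $\ell(\kappa,J)$ is the larger, then $C_{IJ}=A_{IJ}$, while every entry of $C'_{IJ}$ is at most $q\,\ell(I,\kappa)+q\le q\,\ell(I,J)$. The other case is symmetric, and on the tile $(\kappa,\kappa)$ all entries are $-\infty$. So $A=\max(C,C')$ on the array, and $A$ has order at most $2t+4\le s$.

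For a fixed circuit with $N$ additions, the finite entries of the matrix it computes are piecewise linear functions of its $N$ constants. If $N<m$, the families $X$ obtained in this way form a null subset of $[0,1]^m$. There are countably many circuits up to the choice of constants, so some $X$ requires $N\ge m$. We conclude by (1). ∎

## 6 Perspectives

Theorem 1 determines the size of a generator up to $O(ns)$, but leaves a factor of two in the worst-case order of a completion. This factor is the ratio between the size $2dn$ of a Bruhat generator and $dn$. Closing the gap requires either a better completion than the tree, or an argument that is not a count of dimensions.

The domain of Theorem 4 depends on $n$ and $s$. We do not know whether a superlinear bound holds over polynomial rings in several variables.

Lastly, Theorem 5 does not extend by the same argument to the non-negative reals, where a matrix of order $s$ still has only $O(ns)$ free parameters. We leave open whether a non-negative matrix whose off-diagonal blocks have non-negative rank $s$ can always be applied to a vector in $O(ns)$ operations without subtraction.
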